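# THE CRITICAL HÖLDER EXPONENTS FOR THE HILBERT INTEGRAL OF A ONE-TO-ONE SPRAY OF FLIGHTS

Claude

*Autonomous unpublished manuscript*

## Introduction

The purpose of this paper is to find how far the smoothness required in the field theory of Susłowska [15] can be lowered for a single one-to-one spray. Following Young [18], she considers families $x(t,\sigma)$, $y(t,\sigma)$ of solutions of the maximum principle for a Bolza problem, with $x$ of class $C^1$ and $y$ continuous. The Hilbert integral is evaluated by lifting rectifiable curves to the parameter space. We let $x$ (in the $W^{1,1}$ norm) and $y$ depend on $\sigma\in\mathbb R^m$, $m\ge2$, only in a Hölder way, with exponents $0<\beta\le\alpha\le1$. Rectifiable lifts are then unavailable. We assume that the dynamics and the running cost are $C^{1,1}$ in the state, and that the spray is nonstationary, satisfies a differential transversality condition and covers an open part of an $(m+1)$-plane once. We prove that the Hilbert integral is exact and the Weierstrass theorem holds for all such sprays if and only if

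$$m\alpha+\beta\ge m .$$

For $\alpha=\beta$ the critical exponent is $m/(m+1)$, and it is itself admissible. Below it there is a counterexample made of disjoint straight lines filling a box, with a nonsmooth terminal cost. With additional state variables there is one whose terminal cost is $C^{1,1}$.

The closest sufficiency theorem known to us is that of Stefani and Zezza [13, Theorem 3.9], which requires a Lipschitz flow with a bi-Lipschitz projection. Piccoli and Sussmann [11] require a form of differentiability outside a thin set. Flows of extremals that are continuous but not Lipschitz do occur, and Agrachev and Biolo [1] treat a class of them by special constructions.

The exponent $m/(m+1)$ is familiar from Hölder maps into Heisenberg groups; see Gromov [6], Züst [19], and Hajłasz, Mirra and Schikorra [7]. Their rigidity theorems need a strict inequality. To reach equality we combine a weighted estimate of the Brouwer degree with Ekeland's penalization [5]. The examples use the nested-cell method of Kaufman [9] and of Wenger and Young [16], whose maps are not injective. Hölder horizontal embeddings have been obtained by convex integration by Schikorra [12]. Here the projection to the state space must itself be one-to-one, at every time.

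## 1. Preliminary notes and assumptions

We minimize

$$I(x,u)=l(x(1))+\int_0^1f^0(x(t),u(t))\,dt$$

over admissible pairs with a given $x(0)$. A pair is admissible if $u$ is measurable with values in a fixed subset $U$ of a Euclidean space, $x:[0,1]\to\mathbb R^n$ is absolutely continuous, $\dot x=f(x,u)$ a.e., and $f^0(x,u)$ is summable.

The function $l:\mathbb R^n\to\mathbb R$ is lower semicontinuous. The functions $f,f^0$ are Borel and differentiable in $x$. On bounded subsets of $\mathbb R^n\times U$, the functions $f,f^0,f_x,f^0_x$ are bounded and are Lipschitz in $x$, uniformly in $u$. These assumptions on $U,f,f^0$ are stronger than those of [15]. Put $H(x,y,u)=yf(x,u)-f^0(x,u)$.

DEFINITION 1.1 (see [15]). An admissible pair together with an absolutely continuous function $y$ is a *canonical line of flight* if

$$\dot y=-H_x(x,y,u),\qquad H(x,y,u)=\sup_{u'\in U}H(x,y,u')=0\quad\text{a.e.},\tag{1.1}$$

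and $-y(1)$ belongs to Clarke's generalized gradient $\partial l(x(1))$.

For a function of the parameter we write $\Delta\varphi=\varphi(\sigma')-\varphi(\sigma)$. The open ball of radius $r$ about $0$ in $\mathbb R^m$ is $B_r$, and $|A|$ is the Lebesgue measure of $A$. The constant $C$ may change from line to line.

## 2. Hölder fields

Let $m\ge2$, let $G\subset\mathbb R^m$ be open, and let $x(t,\sigma),y(t,\sigma),u(t,\sigma)$ be a canonical line of flight for each $\sigma\in G$. Fix $0<\beta\le\alpha\le1$ and $t^+\in(0,1]$. Put

$$V(t,\sigma)=l(x(1,\sigma))+\int_t^1f^0(x(\tau,\sigma),u(\tau,\sigma))\,d\tau,\qquad S=(0,t^+)\times G,\qquad E=x(S).$$

We use the following hypotheses.

**F1.** Locally in $G$, the controls are uniformly bounded and

$$\sup_t|\Delta x|+\int_0^1|\Delta\dot x|\,dt\le C|\Delta\sigma|^\alpha,\qquad \sup_t|\Delta y|\le C|\Delta\sigma|^\beta .$$

**F2.** The map $x$ is one-to-one on $S$, and $E$ lies in an affine subspace $\Pi$ of dimension $m+1$. Points of $[0,t^+]\times G$ with the same image have the same value of $V$.

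**F3.** Each point of $S$ has a neighbourhood in which, for some fixed vector $e$, we have $e\dot x(t,\sigma)\ge1$ for every $\sigma$ and almost every $t$.

**F4.** For every $\sigma$, we have $\Delta V(1,\cdot)+y(1,\sigma)\Delta x(1,\cdot)=o(|\Delta\sigma|)$ as $\sigma'\to\sigma$.

DEFINITION 2.1. A family satisfying F1–F4 is a *field of class* $(\alpha,\beta)$.

The main case is $n=m+1$, $t^+=1$. Hypothesis F1 takes the place of H1–H3 of [15]. It implies that $x,y,V$ are Lipschitz in $t$, locally uniformly in $\sigma$. Hypothesis F3 holds if time is a state variable, or if $f^0$ has a positive lower bound, since $y\dot x=f^0$. Hypothesis F4 is the identity $yx_\sigma+l^+_\sigma=0$ used in [15, Lemma 5.1], written without derivatives. It holds automatically if $l$ is $C^{1,1}$ and $\alpha>1/2$.

By invariance of domain, $E$ is open in $\Pi$ and $x:S\to E$ is a homeomorphism. Thus $y$ becomes a continuous function $y(x)$ on $E$. We define $J$ by $J(x(t,\sigma))=V(t,\sigma)$ for $0\le t\le t^+$.

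DEFINITION 2.2. The set $E$ is *exact* if the Hilbert integral $\int y(x)\,dx$ along every rectifiable curve in $E$ from $x_1$ to $x_2$ equals $J(x_1)-J(x_2)$.

## 3. Auxiliary lemmas

LEMMA 3.1. *If $\alpha+\beta>1$ and F1, F4 hold, then, locally in $G$ and for all $t\in[0,1]$,*

$$|\Delta V(t,\cdot)+y(t,\sigma)\Delta x(t,\cdot)|\le C|\Delta\sigma|^{\alpha+\beta}.\tag{3.1}$$

Proof. First let $t=1$. By Young's theorem [17], the Stieltjes integral $\int y\,dx$ exists along a segment in $G$. On a subsegment of length $d$ it differs by at most $Cd^{\alpha+\beta}$ from the increment of $x$ multiplied by the value of $y$ at either end. By F4, the sum of $V(1,\cdot)$ and the indefinite integral has derivative zero along the segment, so it is constant. This gives (3.1) for $t=1$.

Let $D(t)$ be the expression inside the modulus in (3.1). Let $\delta=|\Delta\sigma|^{\alpha+\beta}$, and let primes refer to $\sigma'$. Then

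$$\dot D=H(x',y,u')-H(x,y,u)-H_x(x,y,u)\Delta x ,$$

and both $|\Delta x|^2$ and $|\Delta x||\Delta y|$ are $O(\delta)$. Since $H(x,y,u)\ge H(x,y,u')$,

$$\dot D\le\big(H_x(x',y',u')-H_x(x,y,u)\big)\Delta x+O(\delta)=-\Delta\dot y\,\Delta x+O(\delta).$$

Since $H(x',y',u')\ge H(x',y',u)$,

$$H(x',y,u')\ge H(x',y,u)+\Delta y\,\big(f(x',u)-f(x',u')\big),$$

and hence $\dot D\ge-\Delta y\,\Delta\dot x+O(\delta)$. By F1, $\int_t^1\Delta y\,\Delta\dot x=O(\delta)$. Integration by parts gives $\int_t^1\Delta\dot y\,\Delta x=O(\delta)$ as well. Thus $D(1)-D(t)=O(\delta)$. ∎

We use the standard properties of the Brouwer degree [4]. Its integrability for Hölder maps is known [10]. The following weighted estimate is proved by the extension device used in [3], [7].

LEMMA 3.2. *Let $(m-1)/m<\alpha<1$ and $F:\overline B_{r+1}\to\mathbb R^m$. Suppose that $F_1,\dots,F_{m-1}$ are $\alpha$-Hölder with constant $L$, and $F_m$ is $\alpha$-Hölder with constant $K$. Then $\deg(F,B_r,\cdot)$ is defined a.e., is integrable, and*

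$$\Big|\int_{\mathbb R^m}e^{\zeta_1}\deg(F,B_r,\zeta)\,d\zeta\Big|\le C(m,\alpha,L)\,K\int_{\partial B_r}e^{F_1}.\tag{3.2}$$

Proof. The set $F(\partial B_r)$ is null because $(m-1)/\alpha<m$. Let $F^\varepsilon$ be the mollification of $F$ at scale $\varepsilon\le1$, and put $\Phi(\varepsilon,v)=F^\varepsilon(v)$ on $(0,1)\times\partial B_r$. The first derivatives of $\Phi_i$ are bounded by $CL\varepsilon^{\alpha-1}$ for $i<m$ and by $CK\varepsilon^{\alpha-1}$ for $i=m$. Also $|F_1^\varepsilon-F_1|\le L$.

For almost every $\zeta$, the degrees of $F$ and $F^1$ differ by at most the number of points in $\Phi^{-1}(\zeta)$. The area formula gives

$$\int e^{\zeta_1}\,\#\Phi^{-1}(\zeta)\,d\zeta\le CK\int_0^1\varepsilon^{m(\alpha-1)}d\varepsilon\int_{\partial B_r}e^{F_1},$$

and the integral in $\varepsilon$ converges. For the smooth map $F^1$, the change of variables formula and Stokes' theorem give

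$$\int e^{\zeta_1}\deg(F^1,B_r,\zeta)\,d\zeta=\int_{\partial B_r}e^{F^1_1}\,dF^1_2\wedge\dots\wedge dF^1_m .$$

This is also bounded by the right-hand side of (3.2). ∎

In the next two lemmas, $0<\beta\le\alpha<1$ and $m\alpha+\beta=m$. In particular $\alpha>(m-1)/m$. We consider a one-to-one map $X:G\to\mathbb R^m$ and functions $Y:G\to\mathbb R^m$, $W:G\to\mathbb R$ such that

$$|\Delta X|\le L|\Delta\sigma|^\alpha,\qquad|\Delta Y|\le L|\Delta\sigma|^\beta,\qquad|\mathcal R(\sigma,\sigma')|\le L|\Delta\sigma|^{\alpha+\beta},\tag{3.3}$$

where $\mathcal R(\sigma,\sigma')=\Delta W-Y(\sigma)\Delta X$. The functions $w=W\circ X^{-1}$ and $\eta=Y\circ X^{-1}$ are continuous on the open set $X(G)$.

Write points of $\mathbb R^m$ as $\xi=(z,s)$ with $z\in\mathbb R^{m-1}$, and correspondingly $X=(\hat X,X_m)$. Fix an open box $P=\hat P\times(a,b)$ with compact closure in $X(G)$, and put

$$g(z,s)=w(z,s)-\int_a^s\eta_m(z,s')\,ds'\qquad\text{on }P.$$

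LEMMA 3.3. *The variation of $g(z,\cdot)$ is an integrable function of $z$. The measure $\partial_sg$ on $P$ is the image under $X$ of $\rho(\sigma)\,d\sigma$, for a bounded measurable function $\rho$ on $X^{-1}(P)$.*

Proof. Let $O\subset P$ be open, with sections $O_z$. Consider the closed cubes $Q\subset X^{-1}(O)$ of a grid of side $\varepsilon$. Let $N_\varepsilon(z)$ be the number of them with $z\in\hat X(Q)$. Each image has diameter at most $C\varepsilon^\alpha$, so

$$\varepsilon^{\alpha+\beta}\int N_\varepsilon(z)\,dz\le C\varepsilon^{\alpha+\beta+(m-1)\alpha-m}|X^{-1}(O)|=C|X^{-1}(O)|.\tag{3.4}$$

Take a compact interval $[s_0,\bar s]\subset O_z$. For small $\varepsilon$, the sets $X(Q)$ cover $\{z\}\times[s_0,\bar s]$. Given $s_j<\bar s$, some $X(Q)$ contains $(z,s_j)$ and a later point of this segment. Let $(z,s_{j+1})$ be the last point of the segment in that $X(Q)$. No cube is used twice, so the process reaches $\bar s$. The steps have length at most $C\varepsilon^\alpha$, and (3.3) gives

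$$|w(z,s_{j+1})-w(z,s_j)-\eta_m(z,s_j)(s_{j+1}-s_j)|\le C\varepsilon^{\alpha+\beta}.$$

Finitely many disjoint compact intervals use different cubes when $\varepsilon$ is small. Summing, and passing to the limit in the Riemann sums, we obtain

$$\operatorname{Var}(g(z,\cdot);O_z)\le C\liminf_{\varepsilon\to0}\varepsilon^{\alpha+\beta}N_\varepsilon(z),$$

where $\varepsilon$ runs through a fixed sequence. Fatou's lemma and (3.4) give the first assertion and the bound $|\partial_sg|(O)\le C|X^{-1}(O)|$. The second assertion follows from the Radon–Nikodym theorem. ∎

LEMMA 3.4. *The function $w$ is of class $C^1$, and $\nabla w=\eta$.*

Proof. It is enough to prove that $\rho=0$ a.e. Then $g$ does not depend on $s$, so $\partial w/\partial s=\eta_m$, and the other coordinates are treated in the same way.

Suppose that $\rho\ne0$ on a set of positive measure. The Radon measure $A\mapsto|X(A)|$ has a finite density almost everywhere. We can therefore choose a Lebesgue point $\sigma^*$ of $\rho$ such that

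$$\rho^*=\rho(\sigma^*)\ne0,\qquad|X(\sigma^*+B_\varepsilon)|=O(\varepsilon^m).\tag{3.5}$$

*Step 1. Choice of a centre.* Fix $R>1$ and a closed ball about $\sigma^*$ in $X^{-1}(P)$. For small $\varepsilon$, let $\sigma_\varepsilon$ maximize over this ball the function

$$X_1(\sigma)-R^{-1}\varepsilon^{\alpha-1}|\sigma-\sigma^*|.$$

Comparison with $\sigma^*$ gives

$$|\sigma_\varepsilon-\sigma^*|\le(LR)^{1/(1-\alpha)}\varepsilon.\tag{3.6}$$

For $|v|\le R+1$ and $\sigma=\sigma_\varepsilon+\varepsilon v$, define

$$F(v)=\Big(\varepsilon^{-\alpha}\big(\hat X(\sigma)-\hat X(\sigma_\varepsilon)\big),\ \varepsilon^{-\alpha-\beta}\mathcal R(\sigma_\varepsilon,\sigma)\Big),\qquad M(r)=\int_{B_r}e^{F_1}dv .$$

Since $m\ge2$, the component $F_1$ is the rescaled $X_1$. The choice of $\sigma_\varepsilon$ gives $F_1\le1$ on $B_R$, while $F_1\ge-L$ on $B_1$. Hence

$$M(1)\ge e^{-L}|B_1|,\qquad M(R)\le eR^m|B_1|.\tag{3.7}$$

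The first $m-1$ components of $F$ have $\alpha$-Hölder constant $L$. The identity

$$\mathcal R(\sigma_\varepsilon,\sigma')-\mathcal R(\sigma_\varepsilon,\sigma)=\mathcal R(\sigma,\sigma')+(Y(\sigma)-Y(\sigma_\varepsilon))\Delta X$$

shows that $F_m$ has $\alpha$-Hölder constant at most $Cr^\beta$ on $\overline B_{r+1}$ for $1\le r\le R$. By Lemma 3.2,

$$\Big|\int e^{\zeta_1}\deg(F,B_r,\zeta)\,d\zeta\Big|\le C_0r^\beta M'(r),\qquad 1\le r\le R,\tag{3.8}$$

where $C_0$ depends on neither $R$ nor $\varepsilon$.

*Step 2. Evaluation of the integral in (3.8).* Put

$$O=X(\sigma_\varepsilon+B_{\varepsilon r}),\qquad q(\xi)=w(\xi)-Y(\sigma_\varepsilon)\xi,\qquad\Psi(z,s)=(z,q(z,s)).$$

The map $F$ is the composition of the homeomorphism $v\mapsto X(\sigma_\varepsilon+\varepsilon v)$, the map $\Psi$, and a diagonal affine map of determinant $\varepsilon^{-m\alpha-\beta}=\varepsilon^{-m}$. The homeomorphism changes the degree only by a fixed sign. By the reduction property,

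$$\deg(\Psi,O,(z,c))=\deg(q(z,\cdot),O_z,c)\quad\text{for }(z,c)\notin\Psi(\partial O).$$

For almost every $z$, the function $q(z,\cdot)$ is continuous and of bounded variation. The integral of the right-hand side in $c$ is then the sum of the increments of $q(z,\cdot)$ over the components of $O_z$. This sum is the mass that the derivative of $q(z,\cdot)$ gives to $O_z$. Moreover,

$$\partial_sq=\partial_sg+(\eta_m-Y_m(\sigma_\varepsilon))\,d\xi .$$

The weight $e^{\zeta_1}$ depends only on $z$. Fubini's theorem and Lemma 3.3 thus give, for fixed $R$,

$$\pm\int e^{\zeta_1}\deg(F,B_r,\zeta)\,d\zeta=\int_{B_r}e^{F_1(v)}\rho(\sigma_\varepsilon+\varepsilon v)\,dv+\mathcal E,\qquad|\mathcal E|\le C\varepsilon^{\beta-m}|O|.$$

By (3.5), (3.6) and $F_1\le1$, the right-hand side is $\rho^*M(r)+o(1)$ as $\varepsilon\to0$, uniformly for $1\le r\le R$.

*Step 3. Contradiction.* For small $\varepsilon$, Step 2 together with (3.7) and (3.8) gives

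$$\tfrac12|\rho^*|M(r)\le C_0r^\beta M'(r),\qquad1\le r\le R.$$

Integrating $M'/M$ and using (3.7) again, we find

$$\frac{|\rho^*|}{2C_0}\cdot\frac{R^{1-\beta}-1}{1-\beta}\le m\log R+L+1 .$$

Since $\beta<1$, this is false for large $R$. ∎

## 4. The sufficient condition for a minimum

THEOREM 4.1. *For a field of class $(\alpha,\beta)$ with $m\alpha+\beta\ge m$, the function $J$ is of class $C^1$ on $E$, and $dJ=-y(x)\,dx$ along $\Pi$. In particular, $E$ is exact.*

Proof. Replace $\beta$ by $\min\{\beta,m/(m+1)\}$ and then $\alpha$ by $1-\beta/m$. Neither exponent increases. We may thus assume that $m\alpha+\beta=m$ and $0<\beta\le\alpha<1$, and then $\alpha+\beta>1$.

Fix $a=x(t_0,\sigma_0)\in E$ and take $e$ from F3. For $c$ near $ea$ and $\sigma$ near $\sigma_0$, the equation $ex(t,\sigma)=c$ has a unique solution $t=\tau(\sigma)$ near $t_0$, and $|\Delta\tau|\le C|\Delta\sigma|^\alpha$. Identify $\Pi_c=\Pi\cap\{ex=c\}$ with $\mathbb R^m$. Put $X=x(\tau,\sigma)$ and $W=V(\tau,\sigma)$, and let $Y$ be the component of $-y(\tau,\sigma)$ parallel to $\Pi_c$.

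The map $X$ is one-to-one, and the first two bounds in (3.3) hold. By (1.1), $\dot V=-y\dot x$. Hence $\mathcal R(\sigma,\sigma')$ is the expression in (3.1) at $t=\tau(\sigma)$, plus

$$\int_{\tau(\sigma)}^{\tau(\sigma')}\big(y(\tau(\sigma),\sigma)-y(t,\sigma')\big)\dot x(t,\sigma')\,dt=O(|\Delta\sigma|^{\alpha+\beta}).$$

By Lemma 3.4, near $a$ we have $dJ=-y\,dx$ along each $\Pi_c$.

Let $b\in E$ be close to $a$. Follow the line of flight through $b$, forwards or backwards, to $\Pi_{ea}$, and then go to $a$ along a segment. By F3 this path has length $O(|b-a|)$, and $dJ=-y\,dx$ holds on both parts. Since $y$ is continuous,

$$J(b)-J(a)=-y(a)(b-a)+o(|b-a|).\qquad∎$$

THEOREM 4.2. *Consider a field of class $(\alpha,\beta)$ with $m\alpha+\beta\ge m$. Let $(\bar x,\bar u)$ be admissible, with $\bar x(0)=x(0,\sigma)$. Suppose that, for some compact $G_0\subset G$, we have $\bar x(t)\in x((0,t^+)\times G_0)$ for $0<t<t^+$. Suppose also that on $[t^+,1]$ the pair follows a line $\bar\sigma$ of the family; for $t^+=1$ this means only that $\bar x(1)=x(1,\bar\sigma)$. Then*

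$$I(x(\cdot,\sigma),u(\cdot,\sigma))\le I(\bar x,\bar u).$$

Proof. By (1.1) and continuity in $t$, we have $H(x,y(x),u)\le0$ on $E\times U$. Theorem 4.1 gives

$$-\frac d{dt}J(\bar x(t))\le f^0(\bar x(t),\bar u(t))\quad\text{a.e. on }(0,t^+).$$

The function $V$ is continuous by Lemma 3.1. By F2, $J$ is therefore continuous on the compact set $x([0,t^+]\times G_0)$. Integration yields

$$V(0,\sigma)\le\int_0^{t^+}f^0(\bar x,\bar u)\,dt+V(t^+,\bar\sigma)=I(\bar x,\bar u).\qquad∎$$

## 5. Fields below the critical line

We first construct a function that depends on $s$, although (3.3) holds with $Y_m=0$. Let $G=(-2,5)^m$. Let $b$ be the threefold convolution of the characteristic function of $[0,1]$, and put

$$h(z)=b(z_1)\cdots b(z_{m-1}).$$

This is a nonzero, nonnegative $C^{1,1}$ function supported in $[0,3]^{m-1}$.

LEMMA 5.1. *Let $m\ge2$, $0<\beta\le\alpha$, $m\alpha+\beta<m$ and $\theta=\beta/\alpha$. There are a function $w$ on $\mathbb R^m$ and a homeomorphism $X$ of $\mathbb R^m$, with $X(G)=G$, having the following properties.*

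(i) *The path $s\mapsto w(\cdot,s)$ is continuous in $C^{1,\theta}$, and its values are supported in $[0,3]^{m-1}$. It equals $0$ for $s\le0$ and $h$ for $s\ge1$.*

(ii) *On a dense open set, $w$ is $C^1$ with gradient $\eta:=(\nabla_zw,0)$.*

(iii) *The maps $X$, $Y=\eta\circ X$ and $W=w\circ X$ satisfy (3.3) on $\overline G$.*

Proof. *Step 1. The function.* Let $A\ge2$ be an integer. Splitting $[0,1]$ into $A$ equal intervals and convolving gives

$$b(t)=\sum_{j=0}^{3A-3}a_jb(At-j),\qquad\sum_ja_j\lambda^j=A^{-2}(1+\lambda+\dots+\lambda^{A-1})^3 .$$

In particular $0\le a_j\le1$. Multiply these identities over the coordinates, and split each term into $\lceil2A^{1+\theta}\rceil$ equal parts. We obtain

$$h(z)=\sum_{i=1}^Nc_ih(Az-j_i),\qquad0\le c_i\le\tfrac12A^{-1-\theta},\qquad A\le N\le3^mA^{m+\theta},\tag{5.1}$$

with $j_i\in\{0,\dots,3A-3\}^{m-1}$. Put

$$P=[-1,4]^{m-1}\times[0,1],\qquad T_i(z,s)=\Big(\frac{z+j_i}A,\ \frac{s+2i-1}{2N+1}\Big).$$

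The boxes $T_iP$ lie in the interior of $P$ and have disjoint projections on the $s$-axis.

The paths satisfying (i) form a complete metric space for the uniform $C^{1,\theta}$ distance. By (5.1), the operator $w\mapsto\sum_ic_i\,w\circ T_i^{-1}$ maps this space into itself. For the difference of two paths, at most one summand is nonzero at a given $s$. The operator is therefore a contraction, with constant at most $\max_ic_iA^{1+\theta}\le1/2$. Let $w$ be its fixed point.

For a word $\omega=i_1\dots i_k$, put $T_\omega=T_{i_1}\circ\dots\circ T_{i_k}$ and $c_\omega=c_{i_1}\cdots c_{i_k}$. Then

$$w=\sum_{|\omega|=k}c_\omega\,w\circ T_\omega^{-1}.\tag{5.2}$$

Outside $P$, the function $w$ is locally independent of $s$. By (5.2), the same is true outside the Cantor set $K=\bigcap_k\bigcup_{|\omega|=k}T_\omega P$. This proves (ii). Formula (5.2) also gives

$$w(z,s)=p_\omega(z)+c_\omega w(T_\omega^{-1}(z,s))\quad\text{on }T_\omega P.\tag{5.3}$$

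Here $p_\omega$ is $w(\cdot,s)$ at the lowest level of $T_\omega P$. The functions $p_\omega$ are thus uniformly bounded in $C^{1,\theta}$.

*Step 2. The parametrization.* Choose homotheties $S_1,\dots,S_N$ of ratio $q=1/(2\lceil N^{1/m}\rceil)$ such that the boxes $S_iP$ are disjoint and lie in the interior of $P$. We have $q\ge A^{-(m+\theta)/m}/12$ and $\alpha(m+\theta)<m$. Hence $A$ can be fixed so large that

$$q^\alpha\ge1/A.\tag{5.4}$$

Since $m\ge2$, there is a diffeomorphism $\varphi$ of $\mathbb R^m$ which equals the identity outside a compact subset of the interior of $P$, and equals $T_iS_i^{-1}$ near $S_iP$ for each $i$. Indeed, the boxes can be shrunk, moved past one another and expanded to their new shapes, and this isotopy extends to the surrounding space [8, Chapter 8].

Let $X_0$ be the identity. Let $X_{k+1}=T_iX_kS_i^{-1}$ on $S_iP$, and $X_{k+1}=\varphi$ elsewhere. These maps are diffeomorphisms. For $j\ge k$, the map $X_j$ sends $S_\omega P$ onto $T_\omega P$ whenever $|\omega|=k$, and it equals $X_k$ outside these boxes. Hence the $X_k$ and their inverses converge uniformly. The limit $X$ is a homeomorphism which is the identity outside $P$ and is smooth outside $\Gamma=X^{-1}(K)$. It satisfies

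$$X\circ S_\omega=T_\omega\circ X\quad\text{on }P.\tag{5.5}$$

*Step 3. The estimates.* Consider first pairs in $\overline G$ that do not lie in a common $S_iP$. The compact set $\Gamma$ lies in the interior of $\bigcup_iS_iP$, so close pairs of this kind stay away from $\Gamma$. There $X$ is smooth, and $w$ is locally $C^{1,\theta}$ with gradient $\eta$ at the image points. By compactness, all pairs of this kind satisfy

$$|\Delta X|\le C|\Delta\sigma|,\qquad|\Delta Y|\le C|\Delta\sigma|^\theta,\qquad|\mathcal R|\le C|\Delta\sigma|^{1+\theta}.\tag{5.6}$$

Since $G$ is bounded, they satisfy (3.3).

Any other pair of distinct points has the form $\sigma=S_\omega v$, $\sigma'=S_\omega v'$, where $v,v'\in P$ lie in no common $S_iP$. Put $k=|\omega|$ and $\delta=A^{-k}|v'-v|$. By (5.4), $\delta\le C|\Delta\sigma|^\alpha$. The map $T_\omega$ has Lipschitz constant $A^{-k}$, and $c_\omega\le A^{-k(1+\theta)}$. Applying (5.6) to $v,v'$ and using (5.3) and (5.5), we get

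$$\begin{aligned}|\Delta X|&\le C\delta,\\ |\Delta Y|&\le C|\Delta X|^\theta+Cc_\omega A^k|v'-v|^\theta\le C\delta^\theta,\\ |\mathcal R(\sigma,\sigma')|&\le C|\Delta X|^{1+\theta}+c_\omega|\mathcal R(v,v')|\le C\delta^{1+\theta}.\end{aligned}$$

Since $\alpha\theta=\beta$, this proves (iii). ∎

THEOREM 5.2. *Let $m\ge2$, $0<\beta\le\alpha\le1$ and $m\alpha+\beta<m$. There are a problem, with $f$ affine and $f^0$ quadratic, and a field of class $(\alpha,\beta)$ for which the Hilbert integral around some rectangle in $E$ is nonzero and the conclusion of Theorem 4.2 fails. Either of the following can be arranged.*

(a) *We have $n=m+1$ and $t^+=1$, the lines of flight are disjoint straight segments, and $l$ is continuous on a hyperplane containing their terminal points. If $\alpha=\beta$, the running cost is $\frac12|\dot\xi|^2$, with unrestricted velocities in $\mathbb R^m$ and with time as an additional coordinate.*

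(b) *We have $n>m+1$ and $t^+=1/2$, and $l$ is of class $C^{1,\beta/\alpha}$ on $\mathbb R^n$.*

Proof. We may assume $\alpha+\beta>1$. If this fails and $\alpha<3/5$, raise both exponents to $3/5$. If it fails and $\alpha\ge3/5$, raise $\beta$ slightly above $1-\alpha$. These changes preserve the hypotheses and do not decrease $\beta/\alpha$. Take $w,X,Y,W$ from Lemma 5.1.

(a) The state is $(x^0,\xi)\in\mathbb R\times\mathbb R^m$, with

$$\dot x^0=1,\qquad\dot\xi=u\in U,\qquad f^0=\tfrac12|u|^2 .$$

Let $U=\mathbb R^m$ if $\alpha=\beta$, and let $U$ be the last coordinate axis otherwise. If $\pi$ is the orthogonal projection on $U$, then $\pi Y=Y$ in the first case and $\pi Y=0$ in the second. For small $\kappa>0$, put $l=\kappa w(\xi)$ when $x^0=1$ and $l=\kappa w(\xi)+1$ otherwise. This function is lower semicontinuous. Define

$$x(t,\sigma)=\big(t,\ X+(1-t)\kappa\pi Y\big),\qquad u=-\kappa\pi Y,\qquad y=\big(-\tfrac12\kappa^2|\pi Y|^2,\ -\kappa Y\big).$$

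We have $H(x,y,u')=-\frac12|u'-u|^2$ and $H_x=0$, so (1.1) holds. For $\xi$ in the dense open set of (ii), every vector $(c,\kappa\eta(\xi))$, $c\in\mathbb R$, is a Fréchet subgradient of $l$ at $(1,\xi)$. By continuity of $w$ and $\eta$, these vectors are limiting subgradients for every $\xi$. Hence $-y\in\partial l(x(1,\sigma))$.

Hypotheses F1 and F4 follow from (iii), and F3 is clear. For small $\kappa$, the map $\xi\mapsto\xi+(1-t)\kappa\pi\eta(\xi)$ acts on each plane $s=\text{const}$ as the identity plus a contraction. It fixes the points with $z\notin[0,3]^{m-1}$. It is therefore a bijection of $G$. Thus F2 holds and $E=(0,1)\times G$.

Let $z^*$ maximize $h$, and let $z^0=(-1,\dots,-1)$. At a fixed time $t$, take the rectangle with vertices $(z^0,0)$, $(z^*,0)$, $(z^*,1)$, $(z^0,1)$. The sides parallel to the $s$-axis contribute nothing to the Hilbert integral, because $Y_m=0$. On the side $s=0$ we have $y=0$. The plane $s=1$ has the bi-Lipschitz parametrization $z\mapsto(z,1)+(1-t)\kappa\pi\eta(z,1)$, in which

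$$y\,dx=-d\Big(\kappa h(z)+\tfrac12(1-t)\kappa^2|\pi\eta(z,1)|^2\Big).$$

Since $\nabla h$ vanishes at $z^0$ and $z^*$, the integral around the rectangle is $\kappa h(z^*)\ne0$.

Let $s^*$ maximize $w(z^*,s)-\frac12h(z^*)s$ on $[0,1]$. Then $s^*>0$. With $\xi^*=(z^*,s^*)$ and $e_m$ the last coordinate vector,

$$w(\xi^*-\delta e_m)\le w(\xi^*)-\tfrac12h(z^*)\delta,\qquad0<\delta\le s^*.\tag{5.7}$$

Take the line $\sigma=X^{-1}(\xi^*)$ and subtract $\delta e_m$ from its control. The new trajectory satisfies the conditions of Theorem 4.2, with $\bar\sigma=X^{-1}(\xi^*-\delta e_m)$. The original control is orthogonal to $e_m$, so the cost changes by at most $\frac12\delta^2-\frac12\kappa h(z^*)\delta$. This is negative for all small $\delta$.

(b) Let $U$ be the last axis, so that $\xi=X(\sigma)$ along the lines above. By Assouad's theorem [2], since $\alpha<1$, there are an integer $d$ and a map $Z:\overline G\to\mathbb R^d$ with

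$$C^{-1}|\Delta\sigma|^\alpha\le|\Delta Z|\le C|\Delta\sigma|^\alpha .$$

Add a state $p\in\mathbb R^d$ whose velocity is a new unrestricted control that does not enter $f^0$. Give it the conjugate variable $0$, and put $p(t,\sigma)=\max\{0,2t-1\}Z(\sigma)$.

At the points $(1,X(\sigma),Z(\sigma))$, $\sigma\in\overline G$, prescribe the value $\kappa W(\sigma)$ and the gradient $(0,\kappa Y(\sigma),0)$. By (iii),

$$|\Delta Y|\le C|\Delta Z|^\theta,\qquad|\mathcal R|\le C|\Delta Z|^{1+\theta}.$$

Whitney's theorem [14, Chapter VI] extends a first-order jet with these bounds to a function of class $C^{1,\theta}$ on the whole space. Take this function as $l$. We obtain a field with $t^+=1/2$ and $\Pi=\{p=0\}$, and the computation for the rectangle is unchanged.

Starting on the line $\sigma$, use $u=-2\delta e_m$ and $\dot p=0$ on $[0,1/2]$, and then follow the line $\bar\sigma$. By (5.7), the cost changes by at most $\delta^2-\frac12\kappa h(z^*)\delta$, which is negative for small $\delta$. ∎

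COROLLARY. *For every $\alpha\in(0,1)$ there is a dimension in which both failures of Theorem 5.2 occur for a field of class $(\alpha,\alpha)$ with $\Pi=\mathbb R^n$, $t^+=1$ and $l$ of class $C^{1,1}$.*

Proof. Choose $m\ge2$ with $\alpha<m/(m+1)$ and take the problem in (b). Add parameters $p_0\in\mathbb R^d$, and replace $p(t,\sigma)$ by $(1-t)p_0+tZ(\sigma)$. The family covers $(0,1)\times G\times\mathbb R^d$ once, and $V=\kappa w(\xi)$. Hence F1–F4 hold with $t^+=1$. Use the same rectangle and the same competitor, now with $p(t)=tZ(\bar\sigma)$ on all of $[0,1]$. ∎

## 6. Conclusions

1. In the range $m\ge2$, $0<\beta\le\alpha\le1$, the inequality $m\alpha+\beta\ge m$ is necessary and sufficient for each of Theorems 4.1 and 4.2 to hold for all fields of class $(\alpha,\beta)$. The proofs need no descriptive map and no modulus of continuity for the inverse of $x(t,\sigma)$.

2. Hypotheses H2 and H3 of [15] correspond to the end $(\alpha,\beta)=(1,0)$ of the critical line. If the conjugate function is only assumed continuous, then $C^1$ dependence of the trajectories cannot be replaced by any Hölder exponent below $1$, even with two parameters.

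3. When $\alpha+\beta>1$, Lemma 3.1 shows that, at any fixed time, $\int y\,dx$ vanishes around closed rectifiable curves in the parameter set. This is the integrated form of the vanishing of the Lagrange brackets. For $1/2<\alpha=\beta<m/(m+1)$, the straight lines of Theorem 5.2(a) satisfy this condition and cover their region once, yet their Hilbert integral depends on the path.

4. Suppose that $n=m+1$, $t^+=1$ and $l\in C^{1,1}$ are required simultaneously, and that $\alpha=\beta$. The exponent $1-1/n$ suffices, and the Corollary shows that no exponent below $1$ suffices in all dimensions. We have not determined the best exponent for a fixed $n$ in this smaller class. The case $\beta>\alpha$ and sprays that cover a region several times are also not treated.

## References

[1] A. A. Agrachev, C. Biolo, *Optimality of broken extremals*, arXiv:1709.07775.

[2] P. Assouad, *Plongements lipschitziens dans* $\mathbb R^n$, Bull. Soc. Math. France 111 (1983), 429–448.

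[3] H. Brezis, H.-M. Nguyen, *The Jacobian determinant revisited*, Invent. Math. 185 (2011), 17–54.

[4] K. Deimling, *Nonlinear Functional Analysis*, Springer-Verlag, Berlin, 1985.

[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.

[6] M. Gromov, *Carnot–Carathéodory spaces seen from within*, in: Sub-Riemannian Geometry, Progr. Math. 144, Birkhäuser, Basel, 1996, 79–323.

[7] P. Hajłasz, J. Mirra, A. Schikorra, *Hölder continuous mappings, differential forms and the Heisenberg groups*, arXiv:2503.11506.

[8] M. W. Hirsch, *Differential Topology*, Springer-Verlag, New York, 1976.

[9] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom. 14 (1979), 593–594.

[10] H. Olbermann, *Integrability of the Brouwer degree for irregular arguments*, Ann. Inst. H. Poincaré Anal. Non Linéaire 34 (2017), 933–959.

[11] B. Piccoli, H. J. Sussmann, *Regular synthesis and sufficiency conditions for optimality*, SIAM J. Control Optim. 39 (2000), 359–410.

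[12] A. Schikorra, *Hölder maps under Pfaffian constraints*, arXiv:2607.03667.

[13] G. Stefani, P. Zezza, *A Hamiltonian approach to sufficiency in optimal control with minimal regularity conditions: Part I*, arXiv:1507.03794.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton, 1970.

[15] E. Susłowska, *The Weierstrass-type condition for a minimum in a Bolza optimal control problem*, Demonstratio Math. 30, No 3 (1997).

[16] S. Wenger, R. Young, *Constructing Hölder maps to Carnot groups*, arXiv:1810.02700.

[17] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. 67 (1936), 251–282.

[18] L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.

[19] R. Züst, *Some results on maps that factor through a tree*, Anal. Geom. Metr. Spaces 3 (2015), 73–92.
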